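\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\EL}{\ensuremath{\mathcal{EL}}}
\newcommand{\ELp}{\ensuremath{\mathcal{EL}^{+}}}
\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ext}[1]{\|#1\|}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{The Worst-Case Size of Shortest $\mathcal{EL}$ Referring Expressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long the shortest referring expression for a single
element can be in the description logics \EL\ and \ELp, when formulas
are written without sharing. Over $n$-element models with arbitrarily
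many unary and binary relations, the worst case is $2^{n^2/2+O(n)}$.
Earlier lower bounds were of the form $2^{\Omega(n)}$. No fixed number
$k$ of binary relations attains the coefficient $1/2$. For large $k$ we
determine the shortfall up to a constant factor. It is
$2^{-\beta k+O(\log k)}$, where $\beta=0.7729\ldots$ is the positive
fixed point of the binary entropy function. We also show that a
quadratic exponent is already forced by models with one unary relation,
one binary relation and out-degree at most three.
\end{abstract}

\section{Describing without full negation}

A referring expression (RE) for an object in a scene is a description
that fits this object and no other. \citet{AFG10}, building on
\citet{AKS08}, take scenes to be finite relational models and
descriptions to be formulas, and they make the logical language a
parameter of the problem. For \EL, and for its extension \ELp\ with
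negated unary relations, they generate REs in polynomial time by
adapting the simulation algorithm of \citet{HHK95}. The output is a
directed acyclic graph (DAG), and the formula it stands for can be much
larger. They exhibit an execution with exponentially long output for a
target that has an RE of linear size, and they ask how long the
\emph{shortest} RE can be.

Their conjecture that there is no polynomial bound was confirmed by the
exponential lower bounds of \citet{FG10}. Further exponential lower
bounds for separating modal formulas appear in \citet{WMS22} and
\citet{BN25}. For a single target in an $n$-element model, all the lower
bounds we know of have the form $2^{\Omega(n)}$.\footnote{Formulas that
must hold at many targets at once behave differently. For tree-shaped
queries, \citet{CDFL23} obtain a doubly exponential lower bound in that
setting.} Upper bounds, also studied by \citet{FG10}, come from counting
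refinement steps and have a quadratic exponent. Quadratically many steps
can be necessary, as \citet{BV13} show for the closely related
existential 2-pebble game. That argument bounds the nesting depth of a
formula, and so it gives only a polynomial lower bound on its size.

In this article we close the gap. We fix notation in
\S\ref{sec:measuring}. The upper bounds of \S\ref{sec:upper} and the
constructions of \S\ref{sec:lower} then show that, if the vocabulary may
grow with $n$, the worst-case size is $2^{n^2/2+O(n)}$
(Theorem~\ref{thm:any}). Thus almost every \emph{pair} of elements can
be made to double the length of the shortest description.

\citet{AFG10} work over a fixed vocabulary, and this changes the answer.
With $k$ binary relations the coefficient of $n^2$ stays strictly below
$1/2$. Our main result, Theorem~\ref{thm:fixed}, says that for all
sufficiently large $k$ it falls short by $\Theta(2^{-\ell})$, where
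$\ell$ is the largest integer with $\binom{k}{\ell}\ge 2^{\ell}$. The
reason is a conflict between two demands. Sustained doubling needs
elements with many self-loops, but it also needs different elements to
have different sets of self-loops.

The models used for these results are dense. In \S\ref{sec:sparse} we
give sparse models, with one unary and one binary relation, in which the
exponent is quadratic even in the number of elements plus edges. Their
targets have REs of constant size once full negation is available.

\section{Measuring the length of descriptions}\label{sec:measuring}

A vocabulary is a finite set of unary and binary relation symbols. A
model $\cM=\langle\Delta,\ext{\cdot}\rangle$ interprets them over a
finite nonempty domain. Its \emph{size} is $\#\Delta+\#\ext{\cdot}$, the
number of elements plus the number of tuples. The formulas of \EL\ are
\[
\top \mid p \mid \phi\land\psi \mid \exists r.\phi ,
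\]
where $p$ is unary and $r$ is binary. The language \ELp\ also allows
$\lnot p$, and \ALC\ allows negation everywhere. We write $\ext{\phi}$
for the set of elements that satisfy $\phi$. In particular,
$\exists r.\phi$ holds at $u$ if some $r$-successor of $u$, called a
\emph{witness}, satisfies $\phi$. An $\cL$-RE for $u$ is a formula
$\phi\in\cL$ with $\ext{\phi}=\{u\}$. From now on $\cL$ is either \EL\
or \ELp.

We regard a formula of $\cL$ as a list of \emph{conjuncts}, each a
literal ($p$ or, in \ELp, $\lnot p$) or of the form $\exists r.\psi$.
The empty list is $\top$. The \emph{size} $|\phi|$ is the number of
occurrences of relation symbols in $\phi$. Counting all symbols would
change it by at most a constant factor, except for $\top$ itself.

A formula \emph{separates} $u$ from $w$ if it is true at $u$ and false
at $w$. We will use two facts without comment. If $\phi$ separates $u$
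from $w$, then so does one of its conjuncts. If $\exists r.\psi$
separates $u$ from $w$, then $\psi$ holds at some $r$-successor of $u$
and at no $r$-successor of $w$.

Let $f^{\cL}(n)$ be the largest size of a shortest $\cL$-RE, taken over
all vocabularies, all models with at most $n$ elements, and all elements
that have an $\cL$-RE. Define $f^{\cL}_k(n)$ in the same way for
vocabularies with $k$ binary symbols and any number of unary ones.
Logarithms are in base 2. The constant in $O_k(\cdot)$ may depend on
$k$, and all other implied constants are absolute.

The dependence on $k$ will be expressed through
\[
\ell_k=\max\Bigl\{\ell \Bigm| \tbinom{k}{\ell}\ge 2^{\ell}\Bigr\},
\qquad \eps_k=2^{-\ell_k}.
\]
Let $H(x)=-x\log x-(1-x)\log(1-x)$. The function $H(x)-x$ is strictly
concave and has a single positive zero $\beta=0.7729\ldots$, at which
its derivative is negative. The standard estimates
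$2^{kH(\ell/k)}/(k+1)\le\binom{k}{\ell}\le 2^{kH(\ell/k)}$ therefore
give $\ell_k=\beta k+O(\log k)$. We fix $k_0$ such that
\begin{equation}\label{eq:k0}
\max\{5,\,2k/3\}\le \ell_k\le k-3 \qquad\text{for all } k\ge k_0 .
\end{equation}

\section{Upper bounds via shared refinements}\label{sec:upper}

We use a variant of Algorithm~2 of \citet{AFG10}, shown in
Figure~\ref{fig:alg}. It keeps a formula $F(u)$ for every element $u$,
and we write $S(u)=\ext{F(u)}$. It differs from the original in two
respects that matter here. A conjunct found for one element is given at
once to all the elements that can use it, and certain conjuncts are
deleted when they become redundant.

A \emph{splitter} is a triple $(u,w,\theta)$ such that $w\in S(u)$, the
formula $\theta$ separates $u$ from $w$, and $\theta$ is either a
literal of $\cL$ or $\exists r.F(v)$ for a chosen $r$-successor $v$ of
$u$. Each iteration of the while loop is a \emph{step}, and $u$ is its
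\emph{owner}. If $v=u$ we speak of an \emph{$r$-loop step}, or just a
\emph{loop step}.

\begin{figure}[ht]
\hrule
\begin{tabbing}
\quad\=\qquad\=\qquad\=\kill
\>\textbf{foreach} $u\in\Delta$ \textbf{do} $F(u):=\top$\\
\>\textbf{while} there is a splitter $(u,w,\theta)$ \textbf{do}\\
\>\>\textbf{foreach} $x\in\ext{\theta}$ with
  $S(x)\not\subseteq\ext{\theta}$ \textbf{do} $F(x):=F(x)\land\theta$\\
\>\>\textbf{if} this is an $r$-loop step, and $u$ has owned an $r$-loop
  step before, \textbf{then}\\
\>\>\>delete from $F(u)$ the conjunct added by the last such earlier step
\end{tabbing}
\hrule
\caption{Computing $\cL$-REs with shared refinements.}\label{fig:alg}
\end{figure}

\subsection{Counting steps}

Put $R(u)=1+|F(u)|$, so that $|\exists r.F(v)|=R(v)$. By induction on
the steps, the sets $S(u)$ never grow and the numbers $R(u)$ never
decrease. Indeed, a deleted conjunct is $\exists r.F'$ for an earlier
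value $F'$ of $F(u)$. Its extension therefore contains that of the new
conjunct $\exists r.F(u)$, and its size is no larger. In particular,
deletions do not affect $S(u)$.

Write $x\preceq y$ for $y\in S(x)$. Then $x\preceq y$ holds exactly when
none of the formulas $\theta$ used so far separates $x$ from $y$. Hence
$\preceq$ is a preorder at all times. Its \emph{classes} are the classes
of the equivalence relation $x\preceq y\preceq x$.

\begin{prop}\label{prop:steps}
On a model with $n$ elements, the algorithm stops after fewer than
$\binom{n+1}{2}$ steps. At the end, $F(u)$ is an $\cL$-RE for every $u$
that has one, and $|F(u)|<2^{\binom{n+1}{2}}$.
\end{prop}

\begin{proof}
Every step removes some pair $(x,y)$ from $\preceq$. If $y\preceq x$
held before the step, a class is split. This happens in at most $n-1$
steps. Otherwise $x$ and $y$ become incomparable, which happens at most
once for each unordered pair. So there are at most
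$n-1+\binom n2=\binom{n+1}{2}-1$ steps. Each at most doubles
$\max_x R(x)$, which is initially 1.

Suppose no splitter is left and $u\preceq w$. Every literal of $\cL$
true at $u$ is true at $w$. If $v$ is an $r$-successor of $u$, then $u$
satisfies $\exists r.F(v)$, hence so does $w$, and $w$ has an
$r$-successor $v'$ with $v\preceq v'$. By induction on formulas, every
$\cL$-formula true at $u$ is true at $w$. So $S(u)=\{u\}$ whenever $u$
has an $\cL$-RE.
\end{proof}

This is the usual counting argument, and we claim no novelty for it. We
now show that it can be improved over every fixed vocabulary.

\subsection{Counting loops}

Let $\Lambda(u)=\{r\mid (u,u)\in\ext{r}\}$ be the \emph{loop set} of
$u$. In an $r$-loop step with splitter $(u,w,\theta)$ we have
\begin{equation}\label{eq:loop}
r\in\Lambda(u)\setminus\Lambda(w),
\end{equation}
because $w$ satisfies $F(u)$ but not $\exists r.F(u)$. So two elements
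with the same loop set cannot give rise to a loop step. On the other
hand, an element with few loops has to reuse them, and each reuse
deletes a conjunct.

\begin{lem}\label{lem:few}
Let $\ell\ge0$ be an integer, let $\lambda=2(1-2^{-\ell-4})$, and
suppose $\#\Lambda(u)\le\ell$. Then $h$ consecutive loop steps with
owner $u$ multiply $R(u)$ by at most $\frac{32}{31}\lambda^h$.
\end{lem}

\begin{proof}
Let $R_0\le\dots\le R_h$ be the successive values of $R(u)$. For
$i\le\ell$ we have $R_i\le 2^iR_0\le\frac{32}{31}\lambda^iR_0$, because
$(1-2^{-\ell-4})^i\ge1-\ell\,2^{-\ell-4}\ge\frac{31}{32}$.

Let $i>\ell$. The first $i$ steps add conjuncts of sizes
$R_0,\dots,R_{i-1}$. At most $\ell$ of these remain after step $i$, one
for each member of $\Lambda(u)$. Therefore
\[
R_i\le R_0+(R_{i-1}+\dots+R_{i-\ell})\le R_{i-1}+\dots+R_{i-\ell-1}.
\]
Since $\lambda^{\ell+1}(2-\lambda)\le1$, we have
$1+\lambda+\dots+\lambda^{\ell}\le\lambda^{\ell+1}$. The bound follows
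by induction on $i$.
\end{proof}

The next proof combines the two observations. Its potential function
records the fact that a step which removes only one pair cannot keep up
the doubling, unless it is a loop step on the formula just enlarged.

\begin{prop}\label{prop:upper}
Let $0\le\ell<k$ and $N=\sum_{i>\ell}\binom ki$. Then
\[
\log f^{\cL}_k(n)\le
\Bigl(\frac12-\min\Bigl\{2^{-\ell-7},\frac1{48N}\Bigr\}\Bigr)n^2+O(n).
\]
\end{prop}

\begin{proof}
Consider any execution on a model with $n$ elements. Call an element
\emph{low} if it has at most $\ell$ loops, and \emph{high} otherwise.
With $\lambda$ as in Lemma~\ref{lem:few}, give each unordered pair of
distinct elements the \emph{weight}
\[
\begin{cases}
\lambda & \text{if both elements are low,}\\
7/4 & \text{if both are high and they have the same loop set,}\\
2 & \text{otherwise.}
\end{cases}
\]
Note that $7/4<\lambda<2$.

Call a step \emph{simple} if it splits no class and removes from
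$\preceq$ only the pair $(u,w)$ of its splitter. Such a step changes
only $F(u)$, and it makes $u$ and $w$ incomparable. We group the simple
steps into \emph{runs}. A simple step continues a run if it is a loop
step and the step immediately before it was simple and had the same
owner. Every other simple step opens a new run.

After each step, let $\Psi=\max_x\kappa_xR(x)$, where $\kappa_x=1$ if
that step was simple with owner $x$, and $\kappa_x=3/2$ otherwise.
Initially all $\kappa_x$ are $3/2$, and $\Psi=3/2$. We bound the growth
of $\Psi$.

\emph{A step that is not simple} multiplies $\Psi$ by at most 3, since
it at most doubles $\max_xR(x)\le\Psi$. Either it splits a class, or it
makes at least two unordered pairs incomparable. In the latter case the
product of their weights is at least $(7/4)^2>3$.

\emph{The first step of a run} multiplies $\Psi$ by at most $5/3$. To
see this, let $(u,w,\theta)$ be its splitter, and take all values before
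the step. If $\kappa_u=3/2$, then $R(u)\le\frac23\Psi$ and
$|\theta|\le\Psi$. If $\kappa_u=1$, then the step is not a loop step, so
$|\theta|\le\max_{x\ne u}R(x)\le\frac23\Psi$, while $R(u)\le\Psi$. In
both cases the new value of $R(u)$ is at most $\frac53\Psi$. Each other
term $\kappa_xR(x)$ becomes at most $\frac32\Psi$.

\emph{The remaining $h$ steps of the run} change only $R(u)$. If $u$ is
high, they multiply it by at most $2^h$, and by \eqref{eq:loop} each of
their pairs has weight 2. If $u$ is low, they multiply it by at most
$\frac{32}{31}\lambda^h$, and each of their pairs has weight at least
$\lambda$. As $\frac53\cdot\frac{32}{31}<\frac74$, a whole run
multiplies $\Psi$ by at most the product of the weights of the pairs
that it makes incomparable.

At most $n-1$ steps split a class, and each pair becomes incomparable at
most once. So at the end every $R(u)$ is at most $3^n$ times the product
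of all $\binom n2$ weights. Suppose $P$ pairs have weight $\lambda$ and
$Q$ pairs have weight $7/4$. Since $\log\lambda\le1-2^{-\ell-4}$ and
$\log\frac74\le1-\frac16$,
\[
\log R(u)\le \frac{n^2}{2}-2^{-\ell-4}P-\frac Q6+O(n).
\]
If at least half of the elements are low, then $P\ge n^2/8-n/2$.
Otherwise at least half are high. These have at most $N$ different loop
sets, so $Q\ge n^2/(8N)-n/2$ by convexity. Either case gives the stated
bound, which is increasing in $n$ and so covers smaller models too.
\end{proof}

\section{Lower bounds via scheduled models}\label{sec:lower}

The long execution in \citet{AFG10} repeatedly replaces $\phi$ by
$\phi\land\exists r.\phi$, in a model where this could have been
avoided. We now build models in which every description must pay for
such replacements. To approach $n^2/2$ doublings, almost every element
has to serve both as an intermediate target and as a distractor for
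other targets. The difficulty is to ensure that the edges needed for one
role offer no shortcut in the other.

\subsection{The construction}

Let $m\ge2$ and $t=m+1$. A \emph{schedule} over a set $B$ of binary
symbols consists of sets $\Lambda(w)\subseteq B$ for $1\le w\le t$,
together with a partial function $\rho$ on the pairs $(u,w)$ with
$1\le u<m$ and $u<w\le t$, such that
\[
\rho(u,w)\in\Lambda(u)\setminus\Lambda(w)
\]
whenever it is defined. Let $A(u)$ be the set of those $w$ for which
$\rho(u,w)$ is defined. The intention is that $\rho(u,w)$ is the only
economical way of telling $u$ from $w$.

The \emph{model of the schedule} has domain $\{0,1,\dots,t\}$ and two
further binary symbols $s$ and $e$. For $r\in B$,
\begin{align*}
\ext{r}&=\{(0,x)\mid 0\le x\le t\}\cup\{(w,w)\mid w\ge1,\ r\in\Lambda(w)\}
  \cup\{(w,x)\mid x<w,\ \rho(x,w)\ne r\},\\
\ext{s}&=\{(w,t)\mid 0\le w\le t\}\cup\{(u,u+1)\mid 1\le u<m\}
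  \cup\{(w,u+1)\mid 1\le u<m,\ w\in A(u)\},\\
\ext{e}&=\{(m,m)\}.
\end{align*}
Here and below, $\rho(x,w)\ne r$ includes the case where $\rho(x,w)$ is
undefined. Unary symbols, if there are any, are interpreted as empty.
Notice that every element has $t$ as an $s$-successor, and $0$ as an
$r$-successor for all $r\in B$.

\begin{lem}\label{lem:exists}
Each of the elements $1,\dots,m$ has an \EL-RE.
\end{lem}

\begin{proof}
The formula $\exists e.\top$ describes $m$. Let $1\le u<m$, let $\psi$
describe $u+1$, and let $a_1<\dots<a_h$ be the members of $A(u)$. Define
\[
\phi_0=\exists s.\psi,\qquad
\phi_i=\phi_{i-1}\land\exists\rho(u,a_i).\phi_{i-1}.
\]
We claim that $u\in\ext{\phi_i}\subseteq\{u,a_{i+1},\dots,a_h\}$. For
$i=0$ this is read off $\ext{s}$. For $i>0$, the element $u$ satisfies
$\phi_i$ because it has a $\rho(u,a_i)$-loop. All
$\rho(u,a_i)$-successors of $a_i$ are smaller than $a_i$ and different
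from $u$, so none satisfies $\phi_{i-1}$. This proves the claim, and
$\phi_h$ describes $u$.
\end{proof}

For $1\le u<m$, a \emph{descent for $u$} is a nonempty sequence
$t=w_1>w_2>\dots>w_h$ of members of $A(u)$ in which each $w_{i+1}$ is a
$\rho(u,w_i)$-successor of $w_i$. Equivalently,
$\rho(w_{i+1},w_i)\neq\rho(u,w_i)$. The \emph{word} of the descent is
$\rho(u,w_1)\cdots\rho(u,w_h)$. Let $g(u)$ be the number of different
words of descents for $u$, or 1 if there is no descent.

\begin{lem}\label{lem:product}
Every \ELp-RE for the element $1$ has size at least
$\prod_{u=1}^{m-1}g(u)$.
\end{lem}

\begin{proof}
For $1\le u\le m$, let $d(u)\ge1$ be the least size of an \ELp-formula
that separates $u$ from $t$, and let $D(u)=\min\{d(1),\dots,d(u)\}$. It
suffices to prove that $d(u)\ge g(u)\,d(u+1)$ for $u<m$.

Let $1\le u<m$. No literal separates two elements, and $u$ has no
$e$-successor. So a conjunct that separates $u$ from another element has
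the form $\exists s.\chi$, or $\exists r.\chi$ with $r\in B$. In the
first case $\chi$ is false at $t$, so it has a witness in
$\{1,\dots,u+1\}$, and $|\chi|\ge D(u+1)$. In the second case $\chi$ is
false at $0$, so it has a witness in $\{1,\dots,u\}$. We use this
dichotomy three times.

\medskip\noindent
(a) \emph{A formula that separates $u$ from $0$ has a conjunct
$\exists s.\chi$ with $|\chi|\ge D(u+1)$.}

The second case is impossible, since every element is an $r$-successor
of $0$.

\medskip\noindent
(b) \emph{We have $d(1)>d(2)>\dots>d(m)$, and hence $D=d$.}

Take a conjunct that separates $u$ from $t$. In the first case its size
exceeds $D(u+1)$. In the second, $\chi$ separates some $v$ with
$1\le v\le u$ from $0$, and (a) gives $|\chi|>D(v+1)\ge D(u+1)$. So
$d(u)>D(u+1)$ for every $u<m$. It follows that
$d(v)>D(v+1)\ge D(u+1)$ for all $1\le v\le u$. Hence the minimum
$D(u+1)$ is attained only at $u+1$.

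\medskip\noindent
(c) \emph{Suppose $\psi$ separates $u$ from some $w\in A(u)$, and
$|\psi|\le d(u)$. Then $\psi$ has a conjunct $\exists\rho(u,w).\chi$
such that $\chi$ separates $u$ from every $\rho(u,w)$-successor of $w$.}

Take a separating conjunct; its body $\chi$ has $|\chi|<d(u)$. In the
first case the witness $v$ is not $u+1$, because $u+1$ is an
$s$-successor of $w$. Then $|\chi|\ge d(v)\ge d(u)$, a contradiction. So
the conjunct is $\exists r.\chi$ with $r\in B$, and it has a witness $v$
with $1\le v\le u$. If $v<u$, then (a) and (b) give
$|\chi|>d(v+1)\ge d(u)$, again a contradiction. Thus $\chi$ holds at
$u$. It follows that $u$ is not an $r$-successor of $w$, which means
that $r=\rho(u,w)$.

\medskip
Now let $\phi$ separate $u$ from $t$, with $|\phi|=d(u)$. View $\phi$ as
a rooted tree with one labeled edge for each occurrence of an
existential quantifier. Take a descent $w_1,\dots,w_h$ for $u$ with word
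$\alpha$. Applying (c) successively to $w_1,\dots,w_h$, we find a path
labeled $\alpha$ that starts at the root. The subformula at its end
separates $u$ from every $\rho(u,w_h)$-successor of $w_h$, and so from
$0$. By (a), the path continues with an $s$-edge to a subformula of size
at least $d(u+1)$.

Since $s\notin B$, none of the words $\alpha s$ is a proper prefix of
another. So different words lead to disjoint subformula occurrences, and
$d(u)\ge g(u)\,d(u+1)$. If there is no descent, this inequality follows
from (b).
\end{proof}

\subsection{Unrestricted vocabularies}

If symbols are free, we can spend one on each pair.

\begin{thm}\label{thm:any}
For $\cL\in\{\EL,\ELp\}$ and all $n\ge4$,
\[
2^{\binom{n-2}{2}}\le f^{\cL}(n)<2^{\binom{n+1}{2}}.
\]
The lower bound uses $O(n^2)$ binary symbols and no unary symbol.
\end{thm}

\begin{proof}
The upper bound is Proposition~\ref{prop:steps}. For the lower bound,
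let $m=n-2$. For each pair with $1\le u<m$ and $u<w\le t$, let
$\rho(u,w)$ be a symbol of its own. Put
$\Lambda(u)=\{\rho(u,w)\mid w>u\}$ for $u<m$, and
$\Lambda(m)=\Lambda(t)=\emptyset$. Every decreasing sequence in
$\{u+1,\dots,t\}$ that starts at $t$ is a descent for $u$, and different
sequences have different words. Hence $g(u)=2^{m-u}$. By
Lemmas~\ref{lem:exists} and~\ref{lem:product}, the element $1$ has an
\EL-RE but no \ELp-RE of size less than $2^{\binom m2}$.
\end{proof}

\subsection{Fixed vocabularies}

With a fixed vocabulary, different descents may have the same word. To
keep this rare, we want $\rho(u,w)$ to cycle through almost all of
$\Lambda(u)$ as $w$ increases.\footnote{The same idea underlies the fact
that a word which cycles through its alphabet has the largest number of
distinct subsequences, a generalized Fibonacci number; see
\citet{Chase76} and \citet{FHS04}. The recurrence in
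Lemma~\ref{lem:few} is of the same kind.} But $\rho(u,w)$ must avoid
$\Lambda(w)$, and one arrangement of the loop sets has to work for all
$u$ at once. The next lemma provides it.

\begin{lem}\label{lem:hall}
For $1\le i\le j$, let $T_i=\{1,\dots,j+3\}\setminus\{i,i+1,i+3\}$. For
every set $X$ of size $j$, one can choose pairwise distinct elements
$r_i\in X\setminus T_i$, one for each $i$ with $T_i\ne X$.
\end{lem}

\begin{proof}
By Hall's marriage theorem, it suffices to show that
$X\setminus\bigcap_{i\in I}T_i$ has at least $\#I$ elements for every
nonempty set $I$ of such indices. For $I=\{i\}$ this holds because $X$
and $T_i$ are different sets of size $j$.

Let $\#I\ge2$, $a=\min I$ and $b=\max I$. The sumset $I+\{0,1,3\}$
contains the $\#I+2$ elements of $(I+1)\cup\{a,b+3\}$, and it contains
one more. If $I$ is an interval, take $b+2=(b-1)+3$. Otherwise take an
$i\in I$ with $i>a$ and $i-1\notin I$. So $\bigcap_{i\in I}T_i$, which
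is the complement of this sumset in $\{1,\dots,j+3\}$, has at most
$j-\#I$ elements.
\end{proof}

\begin{thm}\label{thm:fixed}
For $\cL\in\{\EL,\ELp\}$ and every fixed $k\ge k_0$,
\[
\Bigl(\frac12-10\,\eps_k\Bigr)n^2-O_k(n)\;\le\;\log f^{\cL}_k(n)\;\le\;
\Bigl(\frac12-\frac{\eps_k}{192}\Bigr)n^2+O(n),
\]
where $\eps_k=2^{-\ell_k}=2^{-\beta k+O(\log k)}$. The lower bound uses
no unary symbol.
\end{thm}

\begin{proof}
Write $\ell=\ell_k$. By \eqref{eq:k0} we have
$\binom{k}{i+1}\le\frac12\binom ki$ for $i>\ell$. So
$\sum_{i>\ell}\binom ki\le2\binom{k}{\ell+1}<2^{\ell+2}$, by the
maximality of $\ell$. The upper bound now follows from
Proposition~\ref{prop:upper}.

For the lower bound, identify $B$ with $\{1,\dots,k-2\}$, leaving two
symbols for $s$ and $e$. Let $j=\ell-2$. By \eqref{eq:k0}, $j\ge3$, the
sets $T_1,\dots,T_j$ are distinct subsets of $B$, and
\begin{equation}\label{eq:types}
\binom{k-2}{j}=\frac{\ell(\ell-1)}{k(k-1)}\binom k\ell\ge\frac14\,2^{\ell}=2^j .
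\end{equation}

\emph{The schedule.} Let $K=(k-2)!$. For large $n$, let $m$ be the
largest multiple of $jK$ with $m\le n-2$. Cut $\{1,\dots,m\}$ into $K$
intervals of equal length, one for each permutation $\pi$ of $B$. If $w$
lies in the interval of $\pi$ and $w\equiv i\pmod j$ with $1\le i\le j$,
put $\Lambda(w)=\pi(T_i)$. Put $\Lambda(t)=\emptyset$. By symmetry, all
$j$-element subsets of $B$ occur equally often among
$\Lambda(1),\dots,\Lambda(m)$. By \eqref{eq:types}, each occurs at most
$2^{-j}m$ times.

We define $\rho(u,w)$ exactly when $w>u+j$ and
$\Lambda(w)\ne\Lambda(u)$. For $w=t$ it is any member of $\Lambda(u)$.
For $w\equiv i\pmod j$ in the interval of $\pi$ it is $\pi(r_i)$, where
the $r_i$ are chosen once for each $u$ and $\pi$ by applying
Lemma~\ref{lem:hall} to $X=\pi^{-1}(\Lambda(u))$. This is a schedule,
and
\begin{equation}\label{eq:pairs}
\sum_{u<m}\#A(u)\ge\binom m2-jm-2^{-j}\frac{m^2}{2}
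=(1-2^{-j})\frac{n^2}2-O_k(n).
\end{equation}

\emph{The descents.} Fix $u$ with $A(u)\neq\emptyset$; then
$t\in A(u)$. Call the nonempty intersections of $A(u)$ with the $K$
intervals its \emph{parts}. Among any $j$ consecutive elements of one
interval, at most one has loop set $\Lambda(u)$. This has two
consequences.
\begin{itemize}
\item[(i)] Consecutive members of $A(u)$ differ by at most $3\le j$.
Indeed, any three consecutive elements of $\{1,\dots,m\}$ include two
neighbors in the same interval.
\item[(ii)] If $w$ belongs to a part, then the next $j-1$ members of
that part below $w$ (all of them, if there are fewer) lie in
$\{w-j,\dots,w-1\}$. They are distinct modulo $j$, so $\rho(u,\cdot)$
takes distinct values on them.
\end{itemize}
Consider the decreasing sequences from $t$ to $\min A(u)$ formed as
follows. From $t$, or from the least member of a part, go to the next
smaller member of $A(u)$. From any other member, go to one of the
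members listed in (ii). Each move goes down by at most $j$, so
$\rho(w_{i+1},w_i)$ is undefined and the sequence is a descent. Each
move is either forced or, by (ii), determined by the next letter of the
word. So these descents have pairwise different words.

\emph{The count.} A part with $h$ members can be crossed in $c(h-1)$
ways, where $c(x)$ is the number of ways to write $x$ as an ordered sum
of integers from $\{1,\dots,j-1\}$. Let $\mu=2(1-2^{1-j})$. We claim
that $c(x)\ge\mu^{x-1}$. We have $c(0)=1$ and $c(x)=2^{x-1}$ for
$1\le x<j$. For $x\ge j$ we have $c(x)=c(x-1)+\dots+c(x-j+1)$. The claim
then follows by induction from $1+\mu+\dots+\mu^{j-2}\ge\mu^{j-1}$. This
inequality is equivalent to $\mu^{j-1}(2-\mu)\ge1$, and
\[
\mu^{j-1}(2-\mu)=2(1-2^{1-j})^{j-1}\ge2\bigl(1-(j-1)2^{1-j}\bigr)\ge1 .
\]
There are at most $K$ parts, so $g(u)\ge\mu^{\#A(u)-1-2K}$. This bound
also holds when $A(u)$ is empty.

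The element $1$ has an \EL-RE by Lemma~\ref{lem:exists}. By
Lemma~\ref{lem:product}, inequality \eqref{eq:pairs} and
$\log\mu\ge1-4\cdot2^{-j}$, each of its \ELp-REs $\phi$ satisfies
\[
\log|\phi|\ge(1-4\cdot2^{-j})(1-2^{-j})\frac{n^2}{2}-O_k(n)
\ge(1-5\cdot2^{-j})\frac{n^2}2-O_k(n).
\]
Since $2^{-j}=4\eps_k$, this is the required bound.
\end{proof}

\section{On sparse models with one binary relation}\label{sec:sparse}

The models of \S\ref{sec:lower} have at least quadratically many edges.
One might still hope for REs of size $2^{O(M)}$ in models of size $M$,
or for a better order of growth over very small vocabularies. A simpler
construction rules out both. It combines two cycles of coprime lengths,
as in the co-wheels of \citet{BV13}, with forced binary branching, as in
\citet{CDFL23}.

\begin{thm}\label{thm:sparse}
For every $q\ge2$ there is a model $\cM_q$ of size $O(q)$ and out-degree
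at most $3$, over one unary symbol $p$ and one binary symbol $r$, with
an element $o$ such that:
\begin{enumerate}
\item $o$ has an \EL-RE;
\item every \ELp-RE for $o$ has size at least $2^{q^2}$;
\item $p\land\exists r.p\land\lnot\exists r.\exists r.\exists r.p$ is an
\ALC-RE for $o$.
\end{enumerate}
\end{thm}

\begin{proof}
We begin with a model $\cN_q$ over two binary symbols $a,b$. Its
elements are $x_i,y_i$ with $i$ read modulo $q$; $z_i,z_i^a,z_i^b$ with
$i$ read modulo $q+1$; and $\infty$. The edges are as follows.
\[
\begin{array}{c|c|c}
 & a\text{-successors} & b\text{-successors}\\ \hline
x_i & y_i & \infty \text{ if } x_i=x_0,\ \text{none otherwise}\\
y_i & x_{i-1} & x_{i-1}\\
z_i & z_i^a,\ z_i^b & \infty \text{ if } z_i\ne z_0,\ \text{none otherwise}\\
z_i^a & z_{i-1} & \infty\\
z_i^b & \infty & z_{i-1}\\
\infty & \infty & \infty
\end{array}
\]
The element $\infty$ satisfies every \EL-formula over $\{a,b\}$.

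We claim that for $0\le i<q(q+1)$ some \EL-formula separates $x_i$ from
$z_i$, and that every such formula has size at least $2^i$. For $i=0$,
take $\exists b.\top$. Let $i>0$. If $\phi$ separates $x_{i-1}$ from
$z_{i-1}$, then $\exists a.(\exists a.\phi\land\exists b.\phi)$
separates $x_i$ from $z_i$.

Conversely, no formula $\exists b.\psi$ separates $x_i$ from $z_i$. If
$x_i$ has a $b$-successor, then $q$ divides $i$, so $q+1$ does not, and
$\infty$ is a $b$-successor of $z_i$. A separating formula therefore has
a conjunct $\exists a.\psi$ in which $\psi$ separates $y_i$ from both
$z_i^a$ and $z_i^b$. A conjunct of $\psi$ that fails at $z_i^a$ has the
form $\exists a.\chi$, and one that fails at $z_i^b$ has the form
$\exists b.\chi'$. Both $\chi$ and $\chi'$ separate $x_{i-1}$ from
$z_{i-1}$, which proves the claim. Fix $i=q^2+q-1$, and write $x=x_i$
and $z=z_i$.

To obtain $\cM_q$, replace each edge of $\cN_q$ by an $r$-path of length
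three with two new inner points. Make $p$ true at the first inner point
of each $a$-edge and at the second inner point of each $b$-edge. Then
add three elements $o,o',o''$ that satisfy $p$, and the $r$-edges
$(o,x)$, $(o',z)$, $(o,o'')$ and $(o',o'')$. No other element satisfies
$p$. We call the elements of $\cN_q$ \emph{old}.

The formula $p\land\exists r.p$ holds exactly at $o$ and $o'$. Since $z$
has a $b$-successor in $\cN_q$ and $x$ has none, item~3 follows. For
item~1, take a formula $\phi$ that separates $x$ from $z$ in $\cN_q$.
Translate it recursively into $\phi^*$ by keeping conjunctions and
putting
\[
(\exists a.\chi)^*=\exists r.(p\land\exists r.\exists r.\chi^*),\qquad
(\exists b.\chi)^*=\exists r.\exists r.(p\land\exists r.\chi^*).
\]
Then $\phi^*$ agrees with $\phi$ on old elements and fails at $o''$. So
$p\land\exists r.p\land\exists r.\phi^*$ describes $o$.

For item~2 we translate back. Let an \ELp-formula $\psi$ hold in $\cM_q$
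at an old element $u$. By induction on $|\psi|$ we construct an
\EL-formula $\psi^\circ$ over $\{a,b\}$, true at $u$ in $\cN_q$, such
that $|\psi^\circ|\le|\psi|$ and every old element that satisfies
$\psi^\circ$ in $\cN_q$ satisfies $\psi$ in $\cM_q$.

The only possible literal conjunct of $\psi$ is $\lnot p$. It holds at
all old elements, and we drop it. A conjunct $\exists r.\xi$ has a
witness on the path that replaces some $c$-edge $(u,v)$, with
$c\in\{a,b\}$. Let $\chi$ be the conjunction of the subformulas at depth
exactly three in the tree of $\exists r.\xi$. Each inner point has a
single successor, so $\chi$ holds at $v$. Replace the conjunct by
$\exists c.\chi^\circ$, where $\chi^\circ$ is obtained at $v$. This does
not increase the size. The inner points of all $c$-edges carry the same
pattern of $p$, so every old element that satisfies
$\exists c.\chi^\circ$ also satisfies $\exists r.\xi$. This completes
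the construction.

An \ELp-RE for $o$ separates $o$ from $o'$. It therefore has a conjunct
$\exists r.\psi$ with $\psi$ false at $z$ and $o''$, and hence true at
$x$. Then $\psi^\circ$ separates $x$ from $z$ in $\cN_q$, and so
$|\psi|\ge2^{q^2+q-1}$.
\end{proof}

Together with Proposition~\ref{prop:steps}, this shows that over any
vocabulary with at least one unary and one binary symbol, the worst case
for models of size $M$ is $2^{\Theta(M^2)}$.

It also limits generation with sharing. A DAG with $h$ nodes and binary
conjunctions unfolds to a formula of size less than $2^h$. So every such
DAG for an \ELp-RE of $o$ has more than $q^2$ nodes, whereas
$\#\Delta\times\#\ext{\cdot}=O(q^2)$. On these sparse models, the time
needed just to write the DAG matches the
$O(\#\Delta\times\#\ext{\cdot})$ bound of \citet{AFG10}. For the problem
of merely deciding simulation, \citet{GM24} prove an essentially
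quadratic lower bound under the Strong Exponential Time Hypothesis.

\section{Conclusions}

In the worst case, the length of the descriptions produced by simulation
refinement is due to the language. With an unrestricted vocabulary, no
method of content determination for \EL\ or \ELp\ can improve on the
exponent $n^2/2$ by more than a linear term. With a fixed, sufficiently
large number $k$ of binary relations, the best possible saving in the
exponent is $\Theta(\eps_kn^2)$ as $n$ grows. The algorithm of
Figure~\ref{fig:alg} achieves a saving of this order whatever choices it
makes.

Adding disjunction would not help. In an RE for a single element, each
disjunction can be replaced by a disjunct that holds at the relevant
witness, and the result is a disjunction-free RE that is no longer. One
negated quantifier, by contrast, brings the size in
Theorem~\ref{thm:sparse} from at least $2^{q^2}$ down to a constant.
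This bears on the incremental strategy suggested by \citet{AFG10}, which
turns to a richer language only when the poorer one cannot identify the
target. Such a strategy should take length into account as well as
existence.

We have not determined the coefficient of $n^2$ for any particular $k$,
nor shown that $n^{-2}\log f_k^{\cL}(n)$ converges. For every $k\ge1$,
Theorem~\ref{thm:sparse} and Proposition~\ref{prop:upper} place its
lower and upper limits strictly between $0$ and $1/2$.

\end{document}
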